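# The number of experiments needed to tune symmetric weighting matrices, with application to MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many closed-loop experiments are needed to tune the $n\times n$ weighting matrix of an optimising controller to *global* optimality. The tuning cost is any maximum of quadratic performance indices, and it is non-smooth and non-convex in the weights. Plant and controller are unknown to the tuner. We assume only that the closed loop minimises the quadratic cost it is given over some convex set of responses. For relative accuracy $\epsilon$, the worst-case number of experiments is
$$\widetilde\Theta\Big(\min\big\{(n/\epsilon)^{1/2},\ (n^2/\epsilon)^{1/3},\ n^2\big\}\Big).$$
The upper bounds are deterministic, and the lower bound covers all randomised methods. At fixed accuracy, the count grows as the fourth root of the number of parameters. The first rate persists when the controller is suboptimal by a relative amount of order $\epsilon^2/n$, and this tolerance is sharp. Our algorithms use the recorded trajectories. On the same class, methods that use only the tuning cost need exponentially many experiments.

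## 1 Introduction

Many design problems ask for a symmetric matrix whose quality can be judged only by experiment. A prominent example is the choice of weights in a model predictive controller (MPC). Each trial is a full closed-loop run, so the number of trials is the main expense.

Maass, Manzie, Shames and Nakada [1] treat the tuning cost as a black box on a set of symmetric matrices and adapt the random search of [2]. For convex costs they need $O(n^4/\epsilon^2)$ evaluations. For non-convex costs their count grows as $n^6$, and it gives stationarity only up to a non-vanishing variance term. Their work raises a basic question: how many experiments does a globally optimal tuning require, once the structure of the problem is used?

The literature gives partial answers. For convex Lipschitz costs on a $d$-dimensional ball, the complexity with exact values is now known to be $\widetilde\Theta(d\min\{d,\epsilon^{-2}\})$ [3, 4]. Here $d=n(n+1)/2$. However, an MPC tuning cost is never convex unless it is constant (Section 2). Bayesian optimisation is widely used for tuning [5], and differentiable MPC converges to critical points [6].

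For linear-quadratic problems, weights have long been viewed as dual variables and selected by cutting planes [7] or by asymptotically convergent updates [8]. The closest finite-time results concern iteratively reweighted least squares. With scalar weights, $\widetilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ solves minimise the $\ell_\infty$ norm over an affine set [9, 10]. The output there may be an average of solutions, whereas a tuner must deliver one weight. Matrix reweighting has been analysed for nuclear norm recovery [11]. We know of no earlier matching bounds for matrix weights.

Our starting point is that an experiment returns a whole trajectory, and that this trajectory nearly solves a weighted least-squares problem. The contributions are as follows.

1. We give an algorithm that finds a globally $(1+\epsilon)$-optimal weight in $\widetilde O(\sqrt{n/\epsilon})$ experiments. The bound involves no Lipschitz constant, initial distance, state dimension or experiment length.
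2. For $\epsilon<1/n$, we improve this to $\widetilde O(\min\{(n^2/\epsilon)^{1/3},n^2\})$.
3. We prove a matching lower bound in all three regimes. In particular, the exponent $1/3$ known for scalar weights does not extend to matrix specifications.
4. We show that cost values alone require $e^{\Omega(n)}$ experiments, and that the admissible suboptimality of the controller is exactly of order $\epsilon^2/n$.

Several tools are borrowed. The first algorithm builds on Nesterov's smoothing, acceleration and ellipsoidal rounding [12, 13], and on parallel sums [14]. The second uses the stability of Steiner points [15], which was brought into level methods in [16], with accelerated versions in [17, 18]. The lower bound combines a sparsity argument familiar from Frank–Wolfe methods [19] with an argument in the spirit of the isolation lemma [20].

*Organisation:* Section 2 sets out the problem and the algorithm. Section 3 contains the complexity bounds, Section 4 interprets them for MPC, and Section 5 concludes. The longer proofs are in the appendices.

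*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $\preceq$ is the semidefinite order. We set $\langle Z,Z'\rangle_X\triangleq\operatorname{Tr}(Z^\top XZ')$ and $\|Z\|_X^2\triangleq\langle Z,Z\rangle_X$. The symbol $\lesssim$ hides a universal constant, and a tilde hides powers of $\log(2n/\epsilon)$. Throughout, $0<\epsilon\le1$.

## 2 Optimisation framework

Let $\mathbb Q^n$ be the cone of positive definite $n\times n$ matrices with a fixed block-diagonal pattern. Full and diagonal matrices are special cases. An *experiment* with weight $X\in\mathbb Q^n$ returns the response $Z(X)\in\mathbb R^{n\times M}$, whose rows record $n$ performance channels over $M$ time steps.

The specifications form a known compact convex subset $\mathbb Y$ of the closure of $\mathbb Q^n$, containing a positive definite matrix. The tuning problem is
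$$\inf_{X\in\mathbb Q^n} f(X),\qquad f(X)\triangleq g(Z(X)),\qquad g(Z)\triangleq\max_{Y\in\mathbb Y}\|Z\|_Y^2. \tag{1}$$

**Assumption 1.** There are a closed convex set $\mathcal C\subset\mathbb R^{n\times M}$ and $\delta\ge0$ such that, for all $X\in\mathbb Q^n$, we have $Z(X)\in\mathcal C$ and
$$J(X)\triangleq\|Z(X)\|_X^2\le(1+\delta)V(X),\qquad V(X)\triangleq\min_{Z\in\mathcal C}\|Z\|_X^2 .$$

The tuner does not know $\mathcal C$. Its goal is a weight $\hat X$ with $f(\hat X)\le(1+\epsilon)f^*$, where
$$f^*\triangleq\min_{Z\in\mathcal C}g(Z)\le\inf_X f(X).$$

Convex black-box theory does not cover (1). Scaling all weights does not change an MPC law, so $f(cX)=f(X)$ for $c>0$. A convex function with this property is non-increasing along every direction in $\mathbb Q^n$. Since $cX-X'\in\mathbb Q^n$ for large $c$, it is constant.

Call $X\succeq0$ *dominated* if $X\preceq Y$ for some $Y\in\mathbb Y$. Our algorithms maintain the following certificate, which can be checked from one experiment.

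**Definition 1.** A weight $X\in\mathbb Q^n$ is *$\mu$-balanced* if it is dominated and
$$\|Z(X)\|_Y^2+\mu\operatorname{Tr}(X^{-1}Y)\le J(X)+8\mu n\qquad\text{for all }Y\in\mathbb Y. \tag{2}$$

Inequality (2) then holds for all dominated $Y$. Its first term bounds $f(X)$. Its second term says that every nearly active specification has trace $O(n)$ in the metric defined by $X$.

A *stage* turns a $\mu$-balanced weight $B$ into a $\mu/2$-balanced one. It uses
$$U\triangleq J(B)+8\mu n,\qquad L\triangleq 8U/\mu\ge64n,\qquad \theta\triangleq 1/(6\sqrt L), \tag{3}$$
$$\Pi(Y)\triangleq LB-L^2B(Y+LB)^{-1}B,\qquad \Lambda(Y)\triangleq\tfrac18B+\tfrac78\Pi(Y), \tag{4}$$
$$q(X,Z)\triangleq\|Z\|_X^2+\psi(X),\qquad \psi(X)\triangleq\mu\ln\det(B^{-1}X)+\tfrac\mu8\operatorname{Tr}(B^{-1}X). \tag{5}$$
The matrix $\Pi(Y)$ is the parallel sum of $Y$ and $LB$.

---
**Accelerated Matrix Reweighting (AMR)**

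1. Set $B\leftarrow\arg\max_{Y\in\mathbb Y}\det Y$, record $Z(B)$, and set $\mu\leftarrow J(B)$.
2. If $16\mu n\le\epsilon J(B)$, return $\hat X=B$.
3. Form (3)–(5). Set $X_0\leftarrow B/8$, $Z_0\leftarrow Z(X_0)$, $\bar Z_0\leftarrow Z(B)$ and $k\leftarrow0$.
4. **While** $X_k$ is not $\mu/2$-balanced:
   - $Y_k\leftarrow\arg\max_{Y\in\mathbb Y}\ \|Z_k\|_Y^2+\frac\mu2\operatorname{Tr}(X_k^{-1}Y)$
   - $\hat Y_k\leftarrow\arg\max_{Y\in\mathbb Y}\ q\big(\Lambda(Y),(1-\theta)\bar Z_k+\theta Z_k\big)$
   - $X_{k+1}\leftarrow(1-\theta)\big[(1-\theta^2)X_k+\theta^2\Lambda(Y_k)\big]+\theta\Lambda(\hat Y_k)$
   - $Z_{k+1}\leftarrow Z(X_{k+1})$, $\ \bar Z_{k+1}\leftarrow(1-\theta)\bar Z_k+\theta Z_{k+1}$, $\ k\leftarrow k+1$
5. Set $B\leftarrow X_k$ and $\mu\leftarrow\mu/2$, and go to step 2.
---

Each iteration takes one experiment and two convex programs over $\mathbb Y$. All weights remain in $\mathbb Q^n$.

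## 3 Complexity bounds

### 3.1 Moderate accuracy

**Theorem 1.** Suppose Assumption 1 holds, $B$ is $\mu$-balanced with $\mu>0$, and $\delta f^*\le\mu n/(288L)$. Then steps 3–4 of AMR produce a $\mu/2$-balanced weight within $2+12\sqrt L\ln(9L)$ experiments.

*Proof:* See Appendix B. ∎

**Corollary 1.** If Assumption 1 holds with $\delta\le2^{-21}\epsilon^2/n$, then AMR returns $\hat X$ with $f(\hat X)\le(1+\epsilon)f^*$ after
$$O\big(\sqrt{n/\epsilon}\,\log^2(2n/\epsilon)\big)$$
experiments.

*Proof:* Let $B_0$ be the weight from step 1. Its optimality gives $\operatorname{Tr}(B_0^{-1}Y)\le n$ on $\mathbb Y$, and hence $Y\preceq nB_0$. So $B_0$ is $J(B_0)$-balanced.

Every dominated $X$ has $V(X)\le f^*$, and thus $J(X)\le(1+\delta)f^*$. If $f^*=0$, the algorithm stops at once with $f(B_0)=0$. Otherwise, whenever a stage begins,
$$f^*\le f(B)\le U\le24\mu n/\epsilon,\qquad L\le192n/\epsilon. \tag{6}$$
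Since $24\cdot288\cdot192<2^{21}$, Theorem 1 applies. Initially $\mu\le2f^*$, so (6) allows at most $1+\log_2(48n/\epsilon)$ stages. At termination,
$$f(B)\le(1+\epsilon/2)J(B)\le(1+\epsilon)f^*. \qquad\blacksquare$$

In particular, $f^*=\inf f$ when $\delta=0$.

### 3.2 High accuracy

For $\epsilon<1/n$, a different stage is faster. Here we count experiments only and do not bound the computation between them.

**Theorem 2.** Suppose Assumption 1 holds with $\delta=0$, and $B\in\mathbb Y$ is $\mu$-balanced with $\mu>0$. Then a deterministic method finds a $\mu/2$-balanced weight in $\mathbb Y$ within
$$O\big(\min\{(nL)^{1/3}+n,\ n^2\}\log^3L\big)$$
experiments.

*Proof:* See Appendix C. ∎

### 3.3 Lower bounds

Our lower bounds use full matrices and the *spectral criterion* $g(Z)=\|Z\|^2$, for which $\mathbb Y=\{Y\succeq0:\operatorname{Tr}Y=1\}$. Define
$$\mathcal N(n,\epsilon)\triangleq\min\big\{(n/\epsilon)^{1/2},(n^2/\epsilon)^{1/3},n^2\big\}.$$
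The minimum changes branch at $\epsilon=n^{-1}$ and at $\epsilon=n^{-4}$.

**Theorem 3.** Let $n\ge2$ and take the spectral criterion. Suppose a possibly randomised method makes at most $N$ experiments. Suppose it achieves $f(\hat X)\le(1+\epsilon)f^*$ with probability at least $1/2$ whenever $\delta=0$ and $\mathcal C$ is a polytope in $\mathbb R^{n\times2n}$. Then
$$N+1\gtrsim\mathcal N(n,\epsilon)/\log n.$$

*Proof:* See Appendix D. ∎

Together, these theorems give the main result.

**Corollary 2.** Let $N^*(n,\epsilon)$ be the least number of experiments that achieves $f(\hat X)\le(1+\epsilon)f^*$ with probability at least $1/2$ on every instance of (1) with $\delta=0$. For $n\ge2$,
$$\frac{\mathcal N(n,\epsilon)}{\log n}\ \lesssim\ N^*(n,\epsilon)+1\ \lesssim\ \mathcal N(n,\epsilon)\log^4(2n/\epsilon).$$
The upper bound is attained deterministically.

*Proof:* The lower bound is Theorem 3. For $\epsilon\ge1/n$, the upper bound is Corollary 1. For $\epsilon<1/n$, replace steps 3–4 of AMR by the method of Theorem 2. The proof of Corollary 1 still applies, and (6) gives $(nL)^{1/3}+n\lesssim(n^2/\epsilon)^{1/3}$. ∎

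The next result shows that neither the recorded trajectories nor the restriction on $\delta$ can be dropped.

**Theorem 4.** Let $n\ge2$ and take the spectral criterion.

(a) Suppose a method observes only $N$ values of $f$, and achieves $f(\hat X)<4f^*$ with probability at least $1/2$ on every instance with $\delta=0$ and $f^*>0$. Then $N+1\ge e^{n/36}/\sqrt8$.

(b) There is an instance with $\delta=\epsilon^2/n$ on which $f(X)>(1+\epsilon)f^*$ for every $X$.

*Proof:* (a) Draw $u$ uniformly from the unit sphere, and let $\mathcal C$ be the segment from $Z_0=I+3uu^\top$ to $Z_1=2I$. Then $0<f^*\le4$. Since $(Z_1-Z_0)Z_0^\top=I-9uu^\top$, we have $Z(X)=Z_0$ and $f(X)=16$ unless $u^\top Xu>\operatorname{Tr}X/9$.

Fix $X$ with unit trace. Jensen's inequality and comparison with Gaussian moments give
$$\mathbb E\,e^{nu^\top Xu/4}\le\mathbb E\,e^{nu_1^2/4}\le\sqrt2 .$$
So the exception has probability at most $\sqrt2e^{-n/36}$. Take a union bound over the $N$ queries and the output that the method generates when every answer is $16$.

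(b) Let $\mathcal C=\{Z\in\mathbb R^{n\times n}:\operatorname{Tr}Z=n\}$, so $f^*=1$. The exact minimiser for $X$ is $Z^\circ=V(X)X^{-1}/n$. Let $z_1\ge z_2$ be its two largest eigenvalues, with orthonormal eigenvectors $u_1,u_2$.

If $z_1>3/2$, set $Z(X)=Z^\circ$. Otherwise $z_1\ge1$ and $z_2\ge1/2$, and we set
$$Z(X)=Z^\circ+\tfrac\epsilon2(u_1u_1^\top-u_2u_2^\top).$$
This raises the cost by $\frac{\epsilon^2V(X)}{4n}(z_1^{-1}+z_2^{-1})\le\delta V(X)$. In both cases $f(X)\ge(1+\epsilon/2)^2>1+\epsilon$. ∎

Part (a) applies to the random search of [1], and to Bayesian optimisation or particle swarms run on the scalar cost.

## 4 Application to MPC tuning

### 4.1 MPC formulation

Along a fixed drive cycle, the scheduled linear models used in [1] form a time-varying affine system
$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad z_k=C_kx_k+D_ku_k-z_k^{\rm ref}.$$
Let the $z_k$ be the columns of $Z$. When $z_k$ stacks state errors and inputs, $X=\operatorname{diag}\{Q,R\}$ gives the usual cost. Weights for different operating regions, or a weight on the final state, correspond to further blocks of channels that vanish when inactive.

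Under polyhedral state and input constraints, the set $\mathcal C$ of feasible responses is a polyhedron. An MPC with an exact model and preview to the end of the cycle has $\delta=0$, by the principle of optimality. With a shorter horizon or an imperfect model, $\delta$ is the relative excess closed-loop cost, provided the constraints are still met. The benchmark $f^*$ is the best performance of *any* feasible input sequence.

The hard instances of Theorem 3 are of this type. Given a polytope with vertices $Z^a$, take $x_0=0$ and $x_{k+1}=x_k+u_k$. Constrain $u_0$ to the simplex and later inputs to zero, and let $z_k$ be column $k$ of $\sum_a[x_k]_aZ^a$.

### 4.2 Choice of specifications

Energy budgets $b_i$ on the individual channels correspond to $\mathbb Y=\operatorname{conv}\{e_ie_i^\top/b_i\}$. Covariance bounds $Z_{(j)}Z_{(j)}^\top\preceq\Sigma_j$ on groups of channels, as in [8], correspond to
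$$\mathbb Y=\Big\{\operatorname{diag}\{Y_j\}\succeq0:\ \sum_j\operatorname{Tr}(Y_j\Sigma_j)\le1\Big\}.$$
In both cases, $f(X)\le1$ means that all specifications hold. If some input sequence meets them with a margin of $1+\epsilon$, then Corollary 1 gives MPC weights that meet them.

**Remark 1.** By (2) and (6), AMR only uses weights with $\frac{\epsilon}{192n}B_0\preceq X\preceq nB_0$, so Assumption 1 is needed only there. It remains a real restriction, and we do not claim that the engine controller in [1] satisfies it. Under this assumption a single quadratic index is easy to tune, and the difficulty comes from competing specifications.

## 5 Conclusion

For controllers that optimise the cost they are given, the worst-case number of experiments for global tuning is $\mathcal N(n,\epsilon)$, up to logarithmic factors. Discarding the trajectories makes this number exponential in $n$. The results are theoretical: the constants are not optimised, and no simulations or engine tests were carried out. Removing the logarithms and treating disturbances that vary between runs remain open.

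## Appendix A: Technical results

**Lemma 1.** Let $X\in\mathbb Q^n$, $Z'\in\mathcal C$ and $\eta\triangleq\delta f^*$.

(I) If $X$ is dominated, then $J(X)\le V(X)+\eta$ and
$$\|Z'\|_X^2\ge J(X)+\tfrac12\|Z'-Z(X)\|_X^2-2\eta .$$

(II) If $\delta=0$, then $\|Z'\|_X^2\ge V(X)+\|Z'-Z(X)\|_X^2$. Moreover, for $W\in\mathbb Q^n$,
$$V(W)\ge\|Z(X)\|_W^2-\|(W-X)Z(X)\|_{W^{-1}}^2 .$$

*Proof:* The exact minimiser $Z^\circ$ satisfies $\langle Z^\circ,D\rangle_X\ge0$ for $D=Z'-Z^\circ$. Hence $\|Z'\|_X^2\ge V(X)+\|D\|_X^2$.

For (I), $V(X)\le f^*$ gives $J(X)\le V(X)+\eta$, and therefore $\|Z(X)-Z^\circ\|_X^2\le\eta$. It follows that $\|D\|_X^2\ge\frac12\|Z'-Z(X)\|_X^2-\eta$.

For (II), note that
$$\|Z'\|_W^2\ge\|Z^\circ\|_W^2+2\langle(W-X)Z^\circ,D\rangle+\|D\|_W^2,$$
and minimise the right-hand side over all $D$. ∎

**Lemma 2.** With the notation (4)–(5), the following hold.

(I) $\Pi$ is concave in the semidefinite order. For $Y\succeq0$ and $t=\operatorname{Tr}(B^{-1}Y)$, we have $Y/(1+t/L)\preceq\Pi(Y)\preceq Y$.

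(II) Let $G(Z)\triangleq\max_{Y\in\mathbb Y}q(\Lambda(Y),Z)$, and let $\hat Y$ attain the maximum at $\hat Z$. Then, for all $Z$,
$$G(Z)\le q(\Lambda(\hat Y),Z)+L\|Z-\hat Z\|_B^2 .$$

*Proof:* Whenever $Y+LB\succ0$, completing the square gives
$$\|Z\|_{\Pi(Y)}^2=\min_{Z'}\big\{\|Z'\|_Y^2+L\|Z-Z'\|_B^2\big\}. \tag{7}$$
This proves concavity. In coordinates where $B=I$, the map $\Pi$ sends each eigenvalue $y\le t$ to $y/(1+y/L)$. This proves (I).

For (II), let $Z'$ attain (7) at $(\hat Y,\hat Z)$. The function $\rho=\psi\circ\Lambda$ is differentiable, and it is concave because $\psi$ is concave and increasing. By (7), the gradient of $Y\mapsto\|\hat Z\|^2_{\Pi(Y)}$ at $\hat Y$ is $Z'Z'^\top$. The first-order conditions therefore show that $\hat Y$ also maximises $\frac78\|Z'\|_Y^2+\rho(Y)$ on $\mathbb Y$.

Using this $Z'$ in (7) for every $Y$ yields
$$G(Z)\le\tfrac18\|Z\|_B^2+\tfrac78\big(\|Z'\|_{\hat Y}^2+L\|Z-Z'\|_B^2\big)+\rho(\hat Y).$$
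The right-hand side minus $q(\Lambda(\hat Y),Z)$ is a non-negative quadratic in $Z$ that vanishes at $\hat Z$. It therefore equals $\frac78\|Z-\hat Z\|^2_{LB-\Pi(\hat Y)}$, which is at most $L\|Z-\hat Z\|_B^2$. ∎

Let $\Gamma\in\mathbb R^{n\times n}$ have independent standard normal entries. For a non-empty compact convex $K\subset\mathbb R^{n\times n}$ with support function $h_K$, the Steiner point is
$$\operatorname{st}(K)\triangleq\mathbb E[\Gamma h_K(\Gamma)]=\mathbb E[\nabla h_K(\Gamma)]\in K.$$
The next lemma is a form of a result in [15].

**Lemma 3.** If $K_0\supset\dots\supset K_T$ are such sets and $w=\mathbb E\,h_{K_0}(\Gamma)$, then
$$\sum_{k<T}\|\operatorname{st}(K_{k+1})-\operatorname{st}(K_k)\|_F\lesssim w\sqrt{\ln(2nT)} .$$

*Proof:* The diameter of $K_0$ is at most $\sqrt{2\pi}\,w$. So $d_k=h_{K_k}(\Gamma)-h_{K_{k+1}}(\Gamma)$ lies in $[0,3w\|\Gamma\|_F]$, and $\sum_k\mathbb E d_k\le w$. For $\|u\|_F=1$ and $R>0$, Cauchy–Schwarz gives
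$$\mathbb E[\langle u,\Gamma\rangle d_k]\le R\,\mathbb E d_k+\mathbb E[(\langle u,\Gamma\rangle-R)_+d_k]\le R\,\mathbb Ed_k+3nw\,e^{-R^2/4}.$$
Maximise over $u$, take $R=2\sqrt{\ln(2nT)}$, and sum over $k$. ∎

## Appendix B: Proof of Theorem 1

Put $\tau=\theta^2=1/(36L)$, so that $\eta\le\tau\mu n/8$ and $\theta\le1/48$. Let
$$\mathbb X\triangleq\{X\in\mathbb Q^n:\ B/8\preceq X\preceq\Lambda(Y)\text{ for some }Y\in\mathbb Y\}.$$
By Lemma 2(I), this set is convex and its elements are dominated. It contains every $X_k$. Since $q$ increases with $X$, we have $q(X,\cdot)\le G$ for $X\in\mathbb X$. Also $\bar Z_k\in\mathcal C$, so
$$\Phi_k\triangleq G(\bar Z_k)-q(X_k,Z_k)\ge-\eta. \tag{8}$$

Suppose $X_k$ is not $\mu/2$-balanced. Write $X,Z,Y,J$ for $X_k,Z_k,Y_k,J(X_k)$, and set
$$S=\Lambda(Y),\quad t=\operatorname{Tr}(B^{-1}Y),\quad s=\operatorname{Tr}(X^{-1}Y),\quad\sigma=\operatorname{Tr}(X^{-1}S).$$
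Because $B$ is balanced and $X\succeq B/8$, we have $t\le L/8$ and $\sigma\le\min\{L,n+s\}$.

**Step 1: a violated specification gives an ascent direction.** Let $\Xi=ZZ^\top+\mu X^{-1}+\frac\mu8B^{-1}$ be the gradient of $q(\cdot,Z)$ at $X$, and let $\Delta=\langle\Xi,S-X\rangle$. We claim that
$$\Delta\ge\mu n+\mu s/3. \tag{9}$$

Apply (2) for $B$ to the dominated matrix $X$:
$$J-\eta\le V(X)\le\|Z(B)\|_X^2\le U-\mu\operatorname{Tr}(B^{-1}X).$$
In particular $J\le U$, since $\operatorname{Tr}(B^{-1}X)\ge n/8$. Also $\|Z\|_B^2\ge V(B)\ge U-8\mu n-\eta$, and therefore
$$\|Z\|_B^2\ge J+\mu\operatorname{Tr}(B^{-1}X)-8\mu n-2\eta. \tag{10}$$

The failed test gives $\|Z\|_Y^2+\mu s/2>J+4\mu n$. Moreover, $\mu t/8=Ut/L\ge Jt/L$. By Lemma 2(I),
$$\langle\Xi,\Pi(Y)\rangle\ge\frac{\|Z\|_Y^2+\mu s+\mu t/8}{1+t/L}\ge J+\tfrac89\big(4\mu n+\mu s/2\big). \tag{11}$$

Finally, $\langle\Xi,B\rangle\ge\|Z\|_B^2$ and $\langle\Xi,X\rangle=J+\mu n+\frac\mu8\operatorname{Tr}(B^{-1}X)$. Combining these with (10) and (11) gives
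$$\Delta\ge\tfrac{10}9\mu n+\tfrac7{18}\mu s-\eta/4,$$
which implies (9). We also obtain $\|Z\|_S^2\le\langle\Xi,S\rangle\le\Delta+2U$.

**Step 2: the short step outweighs the controller's error.** Let $X'=(1-\tau)X+\tau S$ and $D=Z_{k+1}-Z$. By Lemma 1(I),
$$\|Z_{k+1}\|_{X'}^2\ge(1-\tau)\big(J+\tfrac12\|D\|_X^2-2\eta\big)+\tau\big(\|Z\|_S^2+2\langle Z,D\rangle_S\big).$$
Since $S\preceq\sigma X$,
$$2\tau|\langle Z,D\rangle_S|\le\tfrac18\|D\|_X^2+8\tau^2\sigma\|Z\|_S^2 .$$
Applying $\ln(1+a)\ge a-a^2$, valid for $a\ge-1/2$, to the eigenvalues of $\tau(X^{-1}S-I)$ gives
$$\psi(X')\ge\psi(X)+\tau\langle\nabla\psi(X),S-X\rangle-\mu\tau^2(\sigma^2+n).$$
Together these inequalities give
$$q(X',Z_{k+1})\ge q(X,Z)+\tau\Delta+\tfrac14\|D\|_X^2-2\eta-\tau^2\big[8\sigma\Delta+16\sigma U+\mu\sigma^2+\mu n\big].$$

By (9), $\mu\sigma\le3\Delta$ and $\mu n\le\Delta$. With $\sigma\le L$ and $U=\mu L/8$, the bracket is at most $(8+6+3+1)L\Delta=\Delta/(2\tau)$. Hence
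$$q(X',Z_{k+1})\ge q(X,Z)+\tfrac14\|D\|_X^2+\tfrac14\tau\mu n. \tag{12}$$

**Step 3: the long step contracts the gap.** Let $\hat S=\Lambda(\hat Y_k)$. The point $\bar Z_{k+1}$ differs by $\theta D$ from the point at which $\hat Y_k$ was selected. Lemma 2(II), convexity of $q$ in $Z$, and $B\preceq8X$ give
$$G(\bar Z_{k+1})\le(1-\theta)G(\bar Z_k)+\theta q(\hat S,Z_{k+1})+8L\theta^2\|D\|_X^2 .$$
Concavity of $q$ in $X$ gives
$$q(X_{k+1},Z_{k+1})\ge(1-\theta)q(X',Z_{k+1})+\theta q(\hat S,Z_{k+1}).$$
Subtract these and use (12). Since $8L\theta^2=2/9\le(1-\theta)/4$,
$$\Phi_{k+1}\le(1-\theta)\big(\Phi_k-\tau\mu n/4\big). \tag{13}$$

By (8) and (13), a failed test at iteration $k$ forces $\Phi_k\ge\tau\mu n/9$. On the other hand, (2) and $\ln\det\le\operatorname{Tr}$ give $G(Z(B))\le9U/8$, while $q(X_0,Z_0)\ge-\mu n\ln8$. Thus $\Phi_0\le2U$, and (13) gives $\Phi_k\le2Ue^{-\theta k}$. A failed test therefore implies $\theta k\le\ln(81L^2)$, which proves the theorem. ∎

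## Appendix C: Proof of Theorem 2

Change coordinates so that $B=I$. Then (2) gives $\operatorname{Tr}Y\le L/8$ and $V(Y)\le U$ on $\mathbb Y$. Define
$$q_0(W,Z)\triangleq\|Z\|_W^2+\tfrac\mu2\ln\det W,\qquad F(W)\triangleq\min_{Z\in\mathcal C}q_0(W,Z).$$
The function $F$ is concave. One experiment gives its value and the supergradient $\nabla F(W)=Z(W)Z(W)^\top+\frac\mu2W^{-1}$.

We maximise $F$ over successively smaller copies of $\mathbb Y$. Set
$$\mathbb K(X,\alpha)\triangleq(1-\alpha)X+\alpha\mathbb Y,\qquad \phi(X,\alpha)\triangleq\max_{\mathbb K(X,\alpha)}F-F(X),$$
and let $p=\lceil\log_2(17L^3)\rceil$ and $\xi=\mu n/(p+1)$. Call a pair $(X,\alpha)$ *regular* if
$$X\in\mathbb Y,\quad 2^{-p}\le\alpha\le\tfrac78,\quad(1-\alpha)X\succeq\tfrac1{64}I,\quad F(X)\ge F(I),\quad\phi(X,\alpha)\le8\alpha\mu n .$$

**Lemma 4.** For a regular pair, $O(\min\{(nL)^{1/3}+n,n^2\}\log^2L)$ experiments suffice to find $X'\in\mathbb K(X,\alpha)$ with
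$$F(X')-F(X)\ge\max\{0,\ \phi(X,\alpha)-\alpha\xi\}.$$

*Proof:* Write $\mathbb K=\mathbb K(X,\alpha)$ and $\gamma=\alpha\mu n$. Note that $X\in\mathbb K$.

In dimension $d$, after $k$ queries, the centre-of-gravity method has error at most $(1-1/e)^{k/d}$ times the oscillation of the objective [21, Theorem 2.1]. Here $d\le n^2$ and the oscillation is $O(U)$. This proves the $n^2$ bound. The other bound takes three steps.

**Step 1: localisation.** Let $W\in\mathbb K$ satisfy $F(W)\ge F(X)$, and let $Z'$ be the response at $(W+X)/2$. Lemma 1(II) gives
$$F(X)+8\gamma\ge\tfrac12q_0(W,Z')+\tfrac12q_0(X,Z')\ge F(X)+\tfrac1{128}\big(\|Z'-Z(W)\|_F^2+\|Z'-Z(X)\|_F^2\big).$$
Hence
$$\|Z(W)-Z(X)\|_F^2\lesssim\gamma. \tag{14}$$

Let $W^*=(1-\alpha)X+H^*$ maximise $F$ on $\mathbb K$. By (2),
$$0\le F(W^*)-F(I)\le8\mu n-\tfrac\mu2\operatorname{Tr}W^*,$$
so $\operatorname{Tr}H^*\le16n$. Moreover,
$$\|Z(W^*)\|_{H^*}^2\le V(W^*)-(1-\alpha)V(X)\le8\gamma+\alpha V(X)-\tfrac{\mu n}2\ln(1-\alpha)\lesssim\alpha U .$$

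Set $\Omega=(Z(X)Z(X)^\top+\gamma I)^{1/2}$. By (14), there is a universal constant $C_0$ such that $W^*$ belongs to
$$\mathbb K_0\triangleq\big\{(1-\alpha)X+H\in\mathbb K:\ \operatorname{Tr}H\le16n,\ \ \operatorname{Tr}(H\Omega^2)\le C_0\gamma(L/n+n)\big\}.$$
For such $H$, the nuclear norm of $H\Omega$ is at most
$$\|H^{1/2}\|_F\|H^{1/2}\Omega\|_F\lesssim\sqrt{\gamma(L+n^2)} .$$
Since $\mathbb E\|\Gamma\|\le2\sqrt n$, the width $w=\mathbb E\,h_{\mathbb K_0\Omega}(\Gamma)$ satisfies
$$w^2\lesssim\gamma(nL+n^3). \tag{15}$$

**Step 2: a level method.** For a large universal constant $C_1$, let
$$T=\lceil C_1(nL+n^3)^{1/3}\ln L\rceil,\qquad\beta=2\ln(32(p+1))/T .$$
Fix a level $\ell$, set $W_0=X$, and define $S_k\in\mathbb K_k$ by $S_k\Omega=\operatorname{st}(\mathbb K_k\Omega)$. For $k<T$, compute
$$Z_k=Z\big((1-\beta)W_k+\beta S_k\big),\qquad\mathbb K_{k+1}=\{W\in\mathbb K_k:\ q_0(W,Z_k)\ge\ell\}.$$
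Stop if $\mathbb K_{k+1}$ is empty. Otherwise let $W_{k+1}$ be whichever of $W_k$ and $(1-\beta)W_k+\beta S_{k+1}$ has the larger value of $F$.

Suppose $\ell\le F(W^*)$, so that every $\mathbb K_k$ contains $W^*$. Put $\Delta_k=S_{k+1}-S_k$ and $E_k=Z_k-Z(W_k)$. The two inequalities in Lemma 1(II) give
$$F(W_{k+1})\ge(1-\beta)\big(F(W_k)+\tfrac1{64}\|E_k\|_F^2\big)+\beta\ell-64\beta^2\|\Delta_kZ_k\|_F^2. \tag{16}$$
Split $Z_k=Z(X)+(Z(W_k)-Z(X))+E_k$. Using (14) and the identity $\|\Delta_k\Omega\|_F^2=\|\Delta_kZ(X)\|_F^2+\gamma\|\Delta_k\|_F^2$, we obtain
$$\|\Delta_kZ_k\|_F^2\lesssim\|\Delta_k\Omega\|_F^2\big(1+\|E_k\|_F^2/\gamma\big).$$

By Lemma 3, at least half of the indices $k$ have $\|\Delta_k\Omega\|_F^2\lesssim w^2\ln(2nT)/T^2$. Recall that $\alpha\xi=\gamma/(p+1)$ and $p\lesssim\ln L$. By (15), taking $C_1$ large ensures that $\beta\le1/32$ and that, at these indices,
$$64\beta^2\|\Delta_kZ_k\|_F^2\le\tfrac14\beta\alpha\xi\big(1+\|E_k\|_F^2/\gamma\big).$$
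The terms in $E_k$ in (16) then have a non-negative sum.

Thus the positive part of $\ell-\alpha\xi/4-F(W_k)$ contracts by $1-\beta$ at these indices, and it never increases. It starts at no more than $8\gamma$, so it ends at no more than $8\gamma e^{-\beta T/2}=\alpha\xi/4$. Hence $F(W_T)\ge\ell-\alpha\xi/2$.

**Step 3: choice of level.** Run Step 2 for $\ell=F(X)+j\alpha\xi/2$, $j=0,\dots,16(p+1)$, and keep the best point. One of these levels lies in $[F(W^*)-\alpha\xi/2,F(W^*)]$. The total is $O(pT)$ experiments. ∎

We now prove Theorem 2. By (2), $\langle\nabla F(I),Y-I\rangle\le8\mu n$ on $\mathbb Y$. So $\phi(I,1)\le8\mu n$, and $(I,7/8)$ is regular. Apply Lemma 4 to this pair and call the result $X_0$. Concavity gives $\phi(I,7/8)\ge\frac78\phi(I,1)$, so $\phi(X_0,1)\le\mu n+\xi$.

We construct $X_j\in\mathbb Y$ for $j\le p$ with $F(X_j)\ge F(I)$ and
$$X_j\succeq\tfrac18\prod_{i=1}^j(1-2^{-i})I\succeq\tfrac1{32}I,\qquad\phi(X_j,2^{-j})\le2^{-j}a_j,$$
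where $a_j=\mu n+(j+1)\xi\le2\mu n$.

Given $X_j$ with $j<p$, let $\alpha=2^{-j-1}$. Apply Lemma 4 to $(X_j,\alpha)$ to get $X'$, and then to $(X',\alpha)$ to get $X''$. Both search sets lie in $\mathbb K(X_j,2\alpha)$, and both pairs are regular. The two gains in $F$ sum to at most $2\alpha a_j$, so one of them is at most $\alpha a_j$. Let $X_{j+1}$ be the starting point of that call. Lemma 4 gives $\phi(X_{j+1},\alpha)\le\alpha(a_j+\xi)$, which completes the induction.

Finally, let $X=X_p$, $\alpha=2^{-p}$ and $Y\in\mathbb Y$. We have $\|Y-X\|_F\le L/4$ and $\|Z(X)\|_F^2\le32U=4\mu L$. Lemma 1(II) and $\ln(1+a)\ge a-a^2$ give
$$2\alpha\mu n\ge F(X+\alpha(Y-X))-F(X)\ge\alpha\langle\nabla F(X),Y-X\rangle-\alpha^2(16\mu L^3+32\mu L^2).$$
By the choice of $p$, $\langle\nabla F(X),Y-X\rangle\le3\mu n$. Equivalently,
$$\|Z(X)\|_Y^2+\tfrac\mu2\operatorname{Tr}(X^{-1}Y)\le J(X)+\tfrac72\mu n .$$
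So $X$ is $\mu/2$-balanced. Lemma 4 was used $2p+1$ times, which gives the stated count. ∎

## Appendix D: Proof of Theorem 3

We build a random polytope in which every good response mixes many vertices, while each experiment reveals few new ones.

**Step 1: the instance.** Let $m$ be the largest power of two with $2m\le n$. Choose $r$ and $K$ as follows.

- If $\epsilon\ge1/m$, take $r=1$ and $K=\lfloor\sqrt{m/\epsilon}\rfloor$.
- Otherwise, take $r=\min\{m,\lfloor(m\epsilon)^{-1/3}\rfloor\}$ and $K=mr$.

In both cases,
$$1\le K\le mr,\qquad K^2r\epsilon\le m,\qquad K\gtrsim\mathcal N(n,\epsilon). \tag{17}$$

Let $H$ be an $m\times m$ Hadamard matrix. For each index $a=(i,j)$ with $i\le m$ and $j\le r$, put $E_a=H_{ij}e_{m+i}e_j^\top\in\mathbb R^{n\times n}$. Give the indices independent exponential *prices* $c_a$ of rate $\zeta=8K/(mr\epsilon)$. Set $\rho=\epsilon\sqrt{Kr}$. For a probability vector $\lambda$ on the indices, define
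$$A_\lambda=\rho\sum_a\lambda_aE_a,\qquad Z_\lambda=\big[\,I+A_\lambda\quad(1+c^\top\lambda)I\,\big].$$
Let $\mathcal C$ be the polytope of all $Z_\lambda$. Then $g(Z_\lambda)=\|I+A_\lambda\|^2+(1+c^\top\lambda)^2$.

Since $A_\lambda$ occupies an off-diagonal block,
$$\|I+A_\lambda\|^2\ge\lambda_{\max}(I+A_\lambda+A_\lambda^\top)=1+\|A_\lambda\|.$$
Also $\|A_\lambda\|\ge\|A_\lambda\|_F/\sqrt r$. If $\lambda$ has $k$ non-zero entries, it follows that
$$g(Z_\lambda)\ge2+\epsilon\sqrt{K/k}. \tag{18}$$

Let $\mathcal G$ be the event that the average of the $K$ smallest prices is at most $\epsilon$. This average has expectation
$$\frac1{\zeta K}\sum_{i=0}^{K-1}\frac{K-i}{mr-i}\le\frac K{\zeta mr}=\frac\epsilon8,$$
so $\mathbb P(\mathcal G)\ge7/8$. The uniform $\lambda$ on the $K$ cheapest indices has $\|A_\lambda\|=\epsilon$ in both cases. In the second case this uses the orthogonality of the columns of $H$.

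On $\mathcal G$, therefore, $f^*\le2(1+\epsilon)^2\le8$. A successful output has $f(\hat X)\le2+14\epsilon$. By (18), its response involves at least $K/196$ indices.

**Step 2: what the method knows.** Fix the method's random seed, and count its output as experiment $N+1$. After each experiment, reveal the unique optimal $\lambda$ and the prices on its support. This information determines the response. Call an index *unseen* if it has not yet appeared in a support.

Normalise the queried weight so that $\operatorname{Tr}X=1$. The controller minimises $\|D\|_X^2+s^2$, where $D=I+A_\lambda$ and $s=1+c^\top\lambda$. A vector $\lambda$ is optimal exactly when every index in its support minimises
$$\pi_a\triangleq c_a+\rho\langle D/s,E_a\rangle_X .$$
Given $\lambda$ and the prices on its support, this condition only imposes a separate lower bound on each remaining price. By induction and the memoryless property, the unseen prices are conditionally independent given the history. Each equals a known threshold $b_a\ge0$ plus an exponential variable of rate $\zeta$.

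**Step 3: isolation.** Condition on the history, which fixes the next $X$. Let $w_a$ be the smallest number in $\{1/n,2/n,4/n,\dots\}$ that is at least $\|E_a\|_X^2=X_{m+i,m+i}$. Group the unseen indices into classes with equal $w_a$. There are at most $\log_2n+2$ classes, and $\sum_aw_a\le3r$.

Let $\mathcal A_a$ be the event that $\pi_a<\pi_{a'}$ for every other $a'$ in the class of $a$. These events are disjoint within each class. Set $h_a=100\rho^2w_a$.

Suppose that $\mathcal G$ holds, $\lambda_a>0$ and $c_a\ge b_a+h_a$. We claim that lowering $c_a$ by $h_a$ produces $\mathcal A_a$. Let $\tilde\lambda,\tilde D,\tilde s,\tilde\pi$ refer to the lowered prices. The two optimality conditions give
$$\langle D,\tilde D-D\rangle_X+s(\tilde s-s+h_a\tilde\lambda_a)\ge0,\qquad\langle\tilde D,D-\tilde D\rangle_X+\tilde s(s-\tilde s-h_a\lambda_a)\ge0 .$$
On $\mathcal G$ we have $\|D\|_X^2+s^2\le f^*\le8$, so $\|D\|_X^2\le7$ and $s\le3$. Adding the two conditions yields
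$$\|\tilde D-D\|_X^2+(\tilde s-s)^2\le3h_a .$$
Since $s,\tilde s\ge1$,
$$\|\tilde D/\tilde s-D/s\|_X\le\|\tilde D-D\|_X+\sqrt7\,|\tilde s-s|\le\sqrt{24h_a}.$$
For $a'\ne a$ in the same class, we have $\pi_a\le\pi_{a'}$ and $\|E_a-E_{a'}\|_X\le2\sqrt{w_a}$. Hence
$$\tilde\pi_a-\tilde\pi_{a'}\le-h_a+2\rho\sqrt{24h_aw_a}<0,$$
which proves the claim.

**Step 4: counting.** Lowering $c_a$ within $[b_a,\infty)$ increases its conditional density. Also $\mathbb P(c_a<b_a+h_a)\le\zeta h_a$. So, conditionally on the history,
$$\mathbb P(\lambda_a>0,\ \mathcal G)\le\mathbb P(\mathcal A_a)+\zeta h_a .$$
Let $\nu$ be the number of indices first seen in this experiment. Summing over the unseen indices and using (17),
$$\mathbb E[\nu\mathbf 1_{\mathcal G}]\le\log_2n+2+300\zeta\rho^2r\le\log_2n+2402 .$$

Averaged over the prices and the seed, success and $\mathcal G$ occur together with probability at least $3/8$. On that event, at least $K/196$ indices have been seen. Therefore
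$$(N+1)(\log_2n+2402)\ge\tfrac38\cdot\tfrac K{196},$$
and (17) completes the proof. ∎

## References

[1] A. I. Maass, C. Manzie, I. Shames and H. Nakada. Zeroth-order optimisation on subsets of symmetric matrices with application to MPC tuning. arXiv preprint, June 2021.

[2] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2), 2017.

[3] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[4] H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

[5] D. Stenger, P. Brunzema, J. Menn, A. von Rohr, A. P. Schoellig and S. Trimpe. A decade of Bayesian optimization for controller tuning and robot learning: tutorial, review, and future prospects. arXiv:2609.09403, 2026.

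[6] R. Zuliani, E. C. Balta and J. Lygeros. BP-MPC: optimizing the closed-loop performance of MPC using backpropagation. arXiv:2312.15521.

[7] S. Boyd and C. Barratt. *Linear Controller Design: Limits of Performance*. Prentice Hall, 1991.

[8] G. Zhu, M. A. Rotea and R. Skelton. A convergent algorithm for the output covariance constraint control problem. *SIAM Journal on Control and Optimization*, 35(1), 1997.

[9] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

[10] A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391, 2019.

[11] C. Kümmerle, T. Masak and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

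[12] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1), 2005.

[13] Y. Nesterov. Rounding of convex sets and efficient gradient methods for linear programming problems. *Optimization Methods and Software*, 23(1), 2008.

[14] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26, 1969.

[15] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[16] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[17] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[18] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

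[19] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[20] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[21] S. Bubeck. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4), 2015.
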